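\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stochastic Mirror Descent without the Smoothness Constant:\\ A Polyak Stepsize for Relatively Smooth Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the losses are $L$-smooth and their mean is strongly convex, both relative to the mirror map, stochastic mirror descent (SMD) with stepsize $1/L$ converges linearly to a neighborhood of the solution. \citet{dorazio} proved this and asked for a Polyak stepsize in the same setting. We give such a method. The mirror map need not be strongly convex and the losses need not be convex. The method uses a lower bound on each loss, but no other problem constant and no initial stepsize. Outside an event of exponentially small probability, it matches the linear rate and the neighborhood of tuned SMD up to absolute constants. For unconstrained problems with a polynomial mirror map of degree $p$, the same method converges to the solution at the rate $(\log T/T)^{1/(p-1)}$, without interpolation. We prove that no method can improve this exponent, shrink the neighborhood in general, or dispense with the exceptional event while adapting to every $L$.
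\end{abstract}

\section{Introduction}

Our subject is the minimization of an expected loss over a non-empty closed convex set $\X\subseteq\R^d$,
\begin{equation}\label{problem}
\min_{x\in\X}\ f(x)=\E[f_\xi(x)],
\end{equation}
from independent samples of $\xi$. We write $x_*$ for a solution. Stochastic mirror descent (SMD) approaches \eqref{problem} through the Bregman divergence $B_\psi$ of a mirror map $\psi$. The conditions that suit it are smoothness and strong convexity relative to $\psi$ \citep{bauschke,lu}, which involve no norm.

\citet{dorazio} prove two linear rates for SMD when $f$ is $\mu$-strongly convex relative to $\psi$. They measure the noise only through
\[
\sigma_\X^2=f(x_*)-\E\big[\inf\nolimits_{\X}f_\xi\big]
\qquad\text{and}\qquad
\sigma^2=f(x_*)-\E\big[\inf\nolimits_{\R^d}f_\xi\big]\ \ge\ \sigma_\X^2 .
\]
Their Theorem~1 states that if the $f_\xi$ are $L$-smooth relative to $\psi$, convex or not, then a constant stepsize $\eta\le 1/L$ gives
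\begin{equation}\label{old-const}
\E[B_\psi(x_*;x_{T+1})]\le(1-\mu\eta)^TB_\psi(x_*;x_1)+\frac{\sigma_\X^2}{\mu}.
\end{equation}
Their Theorem~5 concerns the mirror stochastic Polyak stepsize (mSPS) with parameter $c\ge1/2$ and cap $\eta_b$. If the $f_\xi$ are convex and $L$-smooth in a norm for which $\psi$ is $\mu_\psi$-strongly convex, then
\begin{equation}\label{old-sps}
\E[B_\psi(x_*;x_{T+1})]\le(1-\mu\alpha)^TB_\psi(x_*;x_1)+\frac{\eta_b\sigma^2}{\alpha\mu},
\qquad \alpha=\min\Big\{\frac{\mu_\psi}{2cL},\eta_b\Big\}.
\end{equation}

To use \eqref{old-const} one must know $L$. The bound \eqref{old-sps} avoids this, but it needs a norm and convex losses. It also needs a good cap, since a small cap slows the rate and a large one inflates the neighborhood. \citet{dorazio} close by asking for a Polyak stepsize for relatively smooth problems that unifies the two results. \citet{kunstner} recently settled the deterministic version of this question. They list the stochastic version as open, even under interpolation.

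\subsection{Main Contributions}
Let $\kappa=L/\mu$.
\begin{itemize}
\item \textbf{The constant stepsize guarantee without knowing $L$.} Our main result is Theorem~\ref{thm-main}. Under the assumptions of \eqref{old-const}, a method with no cap and no initial stepsize has error
\[
e^{-T/(70\kappa)}B_\psi(x_*;x_1)+C\,\frac{\sigma_\X^2}{\mu}
\]
once $T\gtrsim\kappa\log^3T$, in expectation outside an event of exponentially small probability. Always $C\le6$, and $C=1+1/T$ if $x_1$ lies outside twice the neighborhood.

\item \textbf{Exact convergence without interpolation.} For a polynomial mirror map of degree $p$ on $\R^d$, the noise term of the same method is $O\big((\kappa\log T/T)^{1/(p-1)}\big)\,\sigma^2/\mu$. If $L$ and $\mu$ are known, the logarithm can be removed.

\item \textbf{One bound in expectation for both earlier results.} Theorem~\ref{thm-cap} contains \eqref{old-const} and \eqref{old-sps} and extends the latter to relative smoothness. With a decreasing cap, the factor $\eta_b/\alpha$ in \eqref{old-sps} affects only a term that decays exponentially.

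\item \textbf{Lower bounds.} The neighborhood $\sigma_\X^2/\mu$, the exponent $1/(p-1)$ and the exceptional event are all unavoidable (Theorem~\ref{thm-lower}). The usual capped Polyak stepsize can diverge under the assumptions of \eqref{old-const} (Proposition~\ref{prop-div}), so a different method is needed.
\end{itemize}

\section{Related Work}

\paragraph{Stochastic mirror descent under relative smoothness.}
\citet{hanzely}, \citet{dragomir} and \citet{hendrikx} analyze SMD under different notions of variance, and \citet{cauvin} treat heavy-tailed noise. Their guarantees for relatively smooth losses use stepsizes of order at most $1/L$, so an upper bound on $L$ is an input.

\paragraph{Polyak stepsizes.}
The stochastic Polyak stepsize (SPS) was analyzed by \citet{loizou}. Decreasing variants converge without interpolation at the rate $1/\sqrt T$ \citep{orvieto,jiang}, and \citet{zhang} adapt this approach to strongly convex mirror maps. \citet{gower} study a stepsize defined by Bregman projection, under interpolation and with rates based on norms. The closest work is that of \citet{kunstner}, who analyze this projection stepsize, which goes back to Kiwiel, for deterministic relatively smooth problems. They observe that it can be arbitrarily small. The stepsize we use is at least $1/L$.

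\paragraph{Schedules and tuning-free methods.}
We borrow several devices. Geometric stepsize decay adapts to $\mu$ and to the noise \citep{li,vaswani22}. A constant phase followed by decay preserves a linear rate \citep{stich}. A Polyak stepsize with a decreasing cap is the truncated model method of \citet{asi}. \citet{carmon} accept or reject a stepsize using a certificate computed from the run. \citet{zhao} obtain search ranges from samples at the starting point, and our first probe has a similar purpose. All of these works are Euclidean. Our lower bounds use the familiar device of a rare sample, as do those of \citet{khaled} and \citet{attia}.

\section{Background}

Let $\psi:\mathcal D\to\R$ be convex and differentiable on $\operatorname{int}\mathcal D$, with $\X\subseteq\mathcal D$, and put $\X^\circ=\X\cap\operatorname{int}\mathcal D$. For a function $F$ we write $B_F(u;x)=F(u)-F(x)-\ip{\nabla F(x)}{u-x}$. We call $F$ \emph{$L$-smooth relative to $\psi$} if $B_F\le LB_\psi$ on $\X\times\X^\circ$. We call it \emph{$\mu$-strongly convex relative to $\psi$} if $B_F\ge\mu B_\psi$ there. All maps are taken to be measurable, $t_+=\max\{t,0\}$, and $x_1\in\X^\circ$ is fixed. The error of a point $x$ is
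\[
V(x)=B_\psi(x_*;x).
\]

\subsection{Mirror descent}
The SMD step from $x$ with sample $\xi$ and stepsize $\eta$ is
\begin{equation}\label{step}
\boxed{\ x^+_\xi(\eta)\in\arg\min_{u\in\X}\ \ip{\nabla f_\xi(x)}{u}+\tfrac1\eta B_\psi(u;x).\ }
\end{equation}

\begin{assumption}\label{ass-step}
For every $x\in\X^\circ$, every $\xi$ and every $\eta>0$, the point $x_\xi^+(\eta)$ exists and lies in $\X^\circ$.
\end{assumption}

The \emph{gap} of the step is
\begin{equation}\label{gap}
\delta_\xi(x,\eta)=\sup_{u\in\X}\Big\{\ip{\nabla f_\xi(x)}{x-u}-\tfrac1\eta B_\psi(u;x)\Big\}.
\end{equation}
The supremum is attained at $x_\xi^+(\eta)$. As a function of $\eta$, the gap is non-negative, non-decreasing and lower semicontinuous. It is the mixability gap of online learning \citep{derooij}, and it also underlies the variance of \citet{hendrikx}. In this notation the standard one-step inequality reads as follows.

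\begin{lemma}[{\citealp[Lemma~1]{dorazio}}]\label{lem-md}
Under Assumption~\ref{ass-step},
\[
V(x^+_\xi(\eta))\le V(x)-\eta\ip{\nabla f_\xi(x)}{x-x_*}+\eta\,\delta_\xi(x,\eta).
\]
\end{lemma}

\subsection{Noise and interpolation}

\begin{assumption}\label{ass-f}
We have $\E[\nabla f_\xi(x)]=\nabla f(x)$ on $\X^\circ$, and $f$ is $\mu$-strongly convex relative to $\psi$ for some $\mu>0$. The numbers $\ell_\xi\le\inf_\X f_\xi$ satisfy $\sigma_\ell^2:=f(x_*)-\E[\ell_\xi]<\infty$.
\end{assumption}

Assumptions~\ref{ass-step} and~\ref{ass-f} are in force throughout. The choices $\ell_\xi=\inf_\X f_\xi$ and $\ell_\xi=\inf_{\R^d}f_\xi$ give $\sigma_\ell^2=\sigma_\X^2$ and $\sigma_\ell^2=\sigma^2$. For non-negative losses one can always take $\ell_\xi=0$. Constrained interpolation is the case $\sigma_\X^2=0$. All proofs are in the appendix.

\section{Polyak stepsizes for relatively smooth losses}\label{sec-rules}

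\subsection{The relative stochastic Polyak stepsize}
We take the largest stepsize whose gap does not exceed the excess loss:
\begin{equation}\label{rsps}
\text{rSPS}:\qquad \gamma(x,\xi)=\sup\big\{\eta>0:\ \delta_\xi(x,\eta)\le f_\xi(x)-\ell_\xi\big\}.
\end{equation}
The value $+\infty$ is allowed. For $\psi=\frac12\|\cdot\|_2^2$ on $\R^d$ this is SPS with $c=1/2$. In general it can be found by bisection. To decide whether $\eta\le\gamma(x,\xi)$ for a given $\eta$, one only needs the step \eqref{step}.

Our analysis uses two properties of this stepsize. A \emph{profile} is a non-decreasing concave function $\varphi:[0,\infty)\to[0,1]$ with $\varphi(1)=1$.

\begin{definition}[Polyak rule]
A map $\gamma(x,\xi)\in(0,\infty]$ is a Polyak rule with constant $L$ and profile $\varphi$ if, for almost every $\xi$ and every $x\in\X^\circ$,
\begin{enumerate}
\item[(P1)] $\gamma(x,\xi)\ge1/L$;
\item[(P2)] $\delta_\xi(x,\eta)\le\varphi(\theta)\,(f_\xi(x)-\ell_\xi)$ for all $\theta\in(0,1]$ and all finite $\eta$ with $0<\eta\le\theta\gamma(x,\xi)$.
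\end{enumerate}
\end{definition}

The profile records how quickly the gap shrinks when only a fraction of the stepsize is used. Since $L$ can always be increased, we assume $\kappa=L/\mu\ge1$.

\begin{proposition}\label{prop-rules}
Each of the following is a Polyak rule.
\begin{enumerate}
\item[(a)] If the $f_\xi$ are $L$-smooth relative to $\psi$, then rSPS has constant $L$ and profile $\varphi\equiv1$.
\item[(b)] Let $\psi$ be a convex polynomial of degree $p\ge2$, let the $f_\xi$ be $L$-smooth relative to $\psi$ on $\R^d$, and let $\ell_\xi\le\inf_{\R^d}f_\xi$. Then rSPS, computed with $\R^d$ in place of $\X$ in \eqref{gap}, has constant $L$ and profile $\min\{1,16\,\theta^{1/(p-1)}\}$.
\item[(c)] Let $\psi$ be $\mu_\psi$-strongly convex on $\X$ and the $f_\xi$ be $L$-smooth on $\R^d$ in a norm $\|\cdot\|$. Let $\ell_\xi\le\inf_{\R^d}f_\xi$ and $c\ge1/2$. Then mSPS,
\[
\gamma(x,\xi)=\frac{\mu_\psi(f_\xi(x)-\ell_\xi)}{c\|\nabla f_\xi(x)\|_*^2}\qquad(\gamma=\infty\text{ if the gradient is zero}),
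\]
has constant $2cL/\mu_\psi$ and profile $\min\{1,\theta\}$.
\item[(d)] Let the $f_\xi$ be $L$-smooth relative to $\psi$ and fix $\bar\eta>0$. Let $\gamma(x,\xi)$ be the first $\eta$ among $\bar\eta,\bar\eta/2,\bar\eta/4,\dots$ for which $\eta B_{f_\xi}(x_\xi^+(\eta);x)\le B_\psi(x_\xi^+(\eta);x)$. For $\ell_\xi=\inf_\X f_\xi$, this rule has constant $\max\{2L,1/\bar\eta\}$ and profile $\varphi\equiv1$.
\end{enumerate}
\end{proposition}

Rule (d) is the Bregman form of the line search of \citet{vaswani19}. It costs extra function values, but it can be run without knowing any lower bound on the losses.

\subsection{One-step properties}
Fix a Polyak rule and define
\[
\pi(x,\eta)=\Pp\big(\gamma(x,\xi)<\eta\big),\qquad \lambda(x)=\E\big[1/\gamma(x,\xi)\big].
\]
The next lemma does not require convex losses.

\begin{lemma}\label{lem-key}
For every $x\in\X^\circ$:
\begin{enumerate}
\item[(i)] If $\eta\le1/L$, then $\E[V(x_\xi^+(\eta))]\le(1-\mu\eta)V(x)+\eta\,\varphi(L\eta)\,\sigma_\ell^2$.
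\item[(ii)] For every $\eta>0$,
$\ \E\big[V(x_\xi^+(\eta))\one_{\{\eta\le\gamma(x,\xi)\}}\big]\le e^{-\eta(\mu-L\pi(x,\eta))}V(x)+\eta\sigma_\ell^2$.
\item[(iii)] For every $\theta\in(0,1]$, $\ (\mu-\lambda(x)/\theta)\,V(x)\le\varphi(\theta)\,\sigma_\ell^2$.
\end{enumerate}
\end{lemma}

By (ii), a stepsize far above $1/L$ still contracts, provided it rarely exceeds the Polyak stepsize. By (iii), a point at which the Polyak stepsizes are large is close to $x_*$. Both conditions can be tested by sampling. This matters because $B_\psi$ has no triangle inequality, so distances between iterates say little about $V$.

\section{Convergence with a capped stepsize}\label{sec-cap}

We begin with the direct use of a Polyak rule.

\begin{theorem}\label{thm-cap}
Let $\gamma$ be a Polyak rule with constant $L$ and profile $\varphi$. Fix caps $b_1,\dots,b_T>0$ and put $\alpha_t=\min\{b_t,1/L\}$. Suppose that the $f_\xi$ are convex, or that $b_t\le1/L$ for all $t$. Then SMD with $\eta_t=\min\{\gamma(x_t,\xi_t),b_t\}$ satisfies
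\[
\E[V(x_{T+1})]\le V(x_1)\prod_{t=1}^T(1-\mu\alpha_t)+\sigma_\ell^2\sum_{t=1}^Tb_t\,\varphi(Lb_t)\prod_{s=t+1}^T(1-\mu\alpha_s).
\]
\end{theorem}

\begin{corollary}\label{cor-cap}
In the setting of Theorem~\ref{thm-cap}, let $\eta_b>0$, $\alpha=\min\{\eta_b,1/L\}$ and $K=\lceil\log_2T\rceil$. In (b) and (c), let $T$ be even.
\begin{enumerate}
\item[(a)] If $b_t=\eta_b$, then
\[
\E[V(x_{T+1})]\le(1-\mu\alpha)^TV(x_1)+\varphi(L\eta_b)\frac{\eta_b\sigma_\ell^2}{\alpha\mu}.
\]
\item[(b)] If $b_t=\eta_b2^{-4K(t-T/2)_+/T}$ and $T\ge\max\{20,L\eta_b\}$, then
\[
\E[V(x_{T+1})]\le(1-\mu\alpha)^{T/2}V(x_1)+e^{-T/(8\kappa K)}\frac{\eta_b\sigma_\ell^2}{\alpha\mu}+\varphi\Big(\frac{5\kappa K}T\Big)\frac{\sigma_\ell^2}\mu.
\]
\item[(c)] If $1/b_t=L+\frac\mu2(t-T/2)_+$, then
\[
\E[V(x_{T+1})]\le(1-1/\kappa)^{T/2}V(x_1)+\varphi\Big(\frac{8\kappa}T\Big)\frac{\sigma_\ell^2}\mu.
\]
\end{enumerate}
\end{corollary}

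For rSPS with $\eta_b\le1/L$, the cap is always active and part (a) is \eqref{old-const}. For mSPS, part (a) is \eqref{old-sps}. For rSPS with an arbitrary cap, it extends \eqref{old-sps} to relatively smooth losses, with $\sigma_\X^2$ in place of $\sigma^2$. Part (c) is plain SMD with tuned stepsizes, and serves as our benchmark.

\subsection{An example with non-convex losses}
Convexity cannot be dropped from Theorem~\ref{thm-cap} when the cap is large.

\begin{proposition}\label{prop-div}
For every $c\ge1/2$ and $\eta_b>0$ there are two equally likely losses $f_\pm:\R\to[0,\infty)$ with Lipschitz derivatives, $f_\pm(0)=0$ and mean $Ax^2$ for some $A>0$, with the following property. From $x_1=1$, stochastic gradient descent with
\[
\eta_t=\min\Big\{\frac{f_{\xi_t}(x_t)}{c\,f_{\xi_t}'(x_t)^2},\ \eta_b\Big\}
\]
satisfies $x_t\to\infty$ almost surely.
\end{proposition}

This instance meets every assumption of \eqref{old-const}, with $\sigma^2=0$. The Polyak stepsize fails because it gives more weight to the loss that pushes away from the solution.

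\section{Convergence without a cap or convex losses}\label{sec-main}

\subsection{The method}
To avoid reweighting the losses, we fix each stepsize before drawing its sample and use the Polyak rule only as a test. Given a budget of $T$ samples, put
\[
K=\lceil\log_2T\rceil,\qquad n=\Big\lfloor\frac T{96K^2}\Big\rfloor,\qquad M=24K^2n.
\]
The method has two subroutines, and both draw fresh samples.

\paragraph{Probe$(x)$.} Draw $\xi_1,\dots,\xi_M$ and return $\min_i\gamma(x,\xi_i)$.

\paragraph{Sweep$(y,\eta,N)$.} Put $z_1=y$ and $m=6KN$. For $i=1,\dots,m$, set $\eta_i=\eta\,2^{-(i-3KN)_+/N}$, draw $\xi_i$, and let
\[
z_{i+1}=\begin{cases}(z_i)^+_{\xi_i}(\eta_i)&\text{if }\eta_i\le\gamma(z_i,\xi_i),\\[2pt] y&\text{otherwise (a \emph{reset}).}\end{cases}
\]
Return $z_{m+1}$. The sweep is \emph{clean} if it contains no reset.

\paragraph{SMD with Polyak resets.}
\begin{enumerate}
\item Let $\Gamma=\mathrm{Probe}(x_1)$. If $\Gamma=\infty$, return $\hat x=x_1$. Otherwise set $\eta=\Gamma$ and $y_0=x_1$.
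\item For $j=1,\dots,4K$, let $y_j=\mathrm{Sweep}(y_{j-1},\eta,n)$, and halve $\eta$ if this sweep was not clean.
\item Let $\bar y=\mathrm{Sweep}(y_{4K},\eta,4Kn)$.
\item Let $\Gamma'=\mathrm{Probe}(\bar y)$. Return $\hat x=\bar y$ if $\Gamma'\ge\Gamma/T$, and $\hat x=x_1$ otherwise.
\end{enumerate}

Each of the four stages uses $M\le T/4$ samples. With rSPS, a sample costs one loss value and one gradient. The output is then unchanged if $\psi$, or all the pairs $(f_\xi,\ell_\xi)$, are multiplied by a positive constant.

\subsection{Relative smoothness and strong convexity}

\begin{theorem}[Main result]\label{thm-main}
Let $\gamma$ be a Polyak rule with constant $L$ and profile $\varphi$, and let $T\ge1200\,\kappa K^3$. There is an event $\G$ with
\[
\Pp(\G^c)\le\exp\Big(-\frac T{400\,\kappa K^2}\Big)\le T^{-4}
\]
such that the output of SMD with Polyak resets satisfies
\begin{equation}\label{main}
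\E\big[B_\psi(x_*;\hat x)\one_\G\big]\le e^{-T/(70\kappa)}B_\psi(x_*;x_1)+C\,\varphi\Big(\frac{26\,\kappa K}T\Big)\frac{\sigma_\ell^2}\mu.
\end{equation}
Here $C=1+1/T$ if $B_\psi(x_*;x_1)>2\sigma_\ell^2/\mu$, and $C=6$ otherwise.
\end{theorem}

By Markov's inequality, for any $\beta\in(0,1)$ the error is at most $1/\beta$ times the right side of \eqref{main}, with probability at least $1-\beta-T^{-4}$.

The proof rests on three observations. First, along a stretch without resets, the reset probabilities are unlikely to have a large sum. By Lemma~\ref{lem-key}(ii), the contraction in the rest of the sweep then outweighs any growth caused by large steps. Second, if $\Gamma\le T^2/L$, at least half of the short sweeps are clean, which gives the linear rate. Third, if $\Gamma$ is larger, Lemma~\ref{lem-key}(iii) shows that whichever point is returned is already accurate.

\subsection{Mirror descent examples}

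\paragraph{Arbitrary mirror maps.} Use rSPS with $\ell_\xi=\inf_\X f_\xi$. The assumptions on the problem are then exactly those of \eqref{old-const}, and the noise term is $C\sigma_\X^2/\mu$. Under constrained interpolation the convergence is linear. For the exponentiated gradient method on the simplex, with $g=\nabla f_\xi(x)$, the test in a sweep is
\[
\ip gx+\frac1\eta\ln\sum_kx_ke^{-\eta g_k}\le f_\xi(x)-\ell_\xi.
\]

\paragraph{Polynomial mirror maps.} For $\X=\R^d$, parts (a) and (b) of Proposition~\ref{prop-rules} describe the same rule. The method therefore adapts to the degree $p$ by itself, and its noise term is at most
\[
16\,C\Big(\frac{26\,\kappa K}T\Big)^{1/(p-1)}\frac{\sigma_\ell^2}\mu.
\]
The quartic map $\frac14\|x\|_2^4+\frac12\|x\|_2^2$ of \citet{lu} gives the exponent $1/3$. Such exponents are familiar from optimization with low-order moment bounds on the gradients \citep{nemirovski}. Here no moment bound is assumed beyond $\sigma_\ell^2<\infty$.

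\paragraph{Smoothness in a norm.} With mSPS, the noise term is $O\big(\kappa\sigma^2\log T/(\mu T)\big)$, where $\kappa=2cL/(\mu\mu_\psi)$.

\subsection{Comparison with related works}
Compared with \eqref{old-const}, Theorem~\ref{thm-main} removes the need to know $L$, and its noise term vanishes whenever $\varphi(\theta)\to0$ as $\theta\to0$. Compared with \eqref{old-sps}, it removes the norm, the convexity of the losses and the cap. The costs are an absolute constant in the exponent, the condition on $T$, and the event $\G$.

\citet{kunstner} assume exact gradients and a known optimal value, and they obtain bounds on function values. We bound the divergence to the solution, as in \eqref{old-const} and \eqref{old-sps}. The variance of \citet{hendrikx} can give a smaller neighborhood than $\sigma_\X^2/\mu$ on a particular instance, for a suitably chosen stepsize. The next section shows that no such gain is possible in the worst case.

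\section{Lower bounds}\label{sec-lower}

A \emph{method} is now any randomized map from $T$ sampled losses, each revealed in full, to a point $\hat x\in\X$. The instances below have $d=1$, $x_1=0$, and convex relatively smooth losses with $\inf_\X f_\xi=0$.

\begin{theorem}\label{thm-lower}
Fix $T\ge1$ and a method.
\begin{enumerate}
\item[(a)] Let $p\ge2$ be even, $\psi(x)=x^p/p$, $\X=\R$ and $1\le\kappa\le T$. There is an instance with $L=1$ and $\mu=1/\kappa$ on which, with probability at least $1/4$,
\[
V(\hat x)\ge V(x_1)\ge\frac1p\Big(\frac\kappa{2T}\Big)^{1/(p-1)}\frac{\sigma^2}\mu>0.
\]
\end{enumerate}
Next let $\psi(x)=x^2/2$, $\X=[0,1]$ and $\beta\in(0,1/2]$. Suppose that when every sampled loss equals $\frac12(x-1)^2$, the method returns $\hat x\ge1-\beta$ with probability at least $1-\beta$.
\begin{enumerate}
\item[(b)] There is an instance with $L=\mu=1$ and $V(x_1)=0$ on which $V(\hat x)\ge(1-\beta)^2\sigma_\X^2/\mu>0$ with probability at least $(1-\beta)^2$.
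\item[(c)] For every $k>1$ and $H>0$, there is an instance with $\kappa\le k$ on which $V(\hat x)>H\,(V(x_1)+\sigma_\X^2/\mu)$ with probability at least $\frac12(1-1/k)^T$.
\end{enumerate}
\end{theorem}

Part (a) and Corollary~\ref{cor-cap}(c) show that $(\kappa/T)^{1/(p-1)}\sigma^2/\mu$ is the optimal noise term over mirror maps of degree $p$, up to a factor depending on $p$. Theorem~\ref{thm-main} attains it up to $K^{1/(p-1)}$.

The hypothesis of (b) and (c) only asks the method to solve one noiseless quadratic problem. Part (b) then shows that the neighborhood $\sigma_\X^2/\mu$, including its constant $1$, cannot be improved in general, however large $T$ is. Part (c) shows that a method which does not know the scale of $L$ cannot satisfy \eqref{main} unless an exceptional event is excluded.

\section{Conclusions and future work}
We have shown that the guarantee of tuned SMD for relatively smooth and relatively strongly convex problems can be obtained without knowing $L$, by using a Polyak stepsize as a test. The same method converges to the solution at a nearly optimal rate for polynomial mirror maps.

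Some gaps remain. Our exceptional event has probability $\exp(-\Omega(T/(\kappa\log^2T)))$, while Theorem~\ref{thm-lower}(c) allows $\exp(-\Theta(T/\kappa))$. We do not know whether the logarithm in the noise term is needed for general mirror maps. The numerical constants are large and were not optimized, and we have not tested the method experimentally.

\appendix
\section{Appendix}

Appendices~\ref{app-rules} to~\ref{app-lower} prove the results of Sections~\ref{sec-rules} to~\ref{sec-lower}, in order. We ignore null sets and write
\[
r=\sigma_\ell^2/\mu.
\]
A profile is concave with $\varphi(0)\ge0$. Hence, for weights $\omega_i\ge0$ with $\sum_i\omega_i\le1$,
\begin{equation}\label{jensen}
\sum_i\omega_i\varphi(\theta_i)\le\varphi\Big(\sum_i\omega_i\theta_i\Big).
\end{equation}
In particular $\varphi(\theta)\ge\theta$ on $[0,1]$.

\section{Proofs for Section~\ref{sec-rules}}\label{app-rules}

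Fix $x$ and write $g=\nabla f_\xi(x)$, $h=f_\xi(x)-\ell_\xi\ge0$ and $\delta(\eta)=\delta_\xi(x,\eta)$.

\subsection{Proof of Proposition~\ref{prop-rules}}

\emph{(a)} For $u\in\X$, relative smoothness gives
\[
\ell_\xi\le f_\xi(u)\le f_\xi(x)+\ip g{u-x}+LB_\psi(u;x).
\]
Thus $\delta(1/L)\le h$, which is (P1). This is the estimate behind \eqref{old-const}. Since $\delta$ is non-decreasing and lower semicontinuous, $\delta(\eta)\le h$ for every finite $\eta\le\gamma$. This is (P2).

\emph{(b)} Let $\bar\delta\ge\delta$ be the gap computed over $\R^d$. The argument for (a) gives (P1), and it gives $\bar\delta(\eta)\le h$ for finite $\eta\le\gamma$. It remains to prove (P2) when
\[
s:=\big(16\,\theta^{1/(p-1)}\big)^{-1}>1.
\]
We use Chebyshev's extremal inequality \citep{rivlin}: a real polynomial $Q$ of degree at most $p$ satisfies $|Q(s)|\le\mathsf T_p(2s-1)\max_{[0,1]}|Q|$ for $s\ge1$. Here $\mathsf T_p$ is the Chebyshev polynomial, and $\mathsf T_p(2s-1)\le(4s)^p$.

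For $v\in\R^d$, the polynomial $Q(t)=B_\psi(x+tv;x)$ is convex and non-negative, with $Q(0)=0$. Its maximum on $[0,1]$ is therefore $Q(1)$, and $Q(s)\le(4s)^pQ(1)$. If $\eta\le\theta\gamma$, then $\bar\delta(\eta/\theta)\le h$. Taking $u=x+sv$ in this gap gives
\[
-s\ip gv\le h+\frac\theta\eta(4s)^pQ(1).
\]
Divide by $s$ and note that $4^ps^{p-1}\theta=4^{2-p}\le1$. We get $-\ip gv-Q(1)/\eta\le h/s$. Taking the supremum over $v$ gives $\delta(\eta)\le\bar\delta(\eta)\le16\,\theta^{1/(p-1)}h$.

\emph{(c)} If $g=0$, then $\delta=0$ and there is nothing to prove. Otherwise, minimizing the quadratic upper bound on $f_\xi$ over $\R^d$ gives $h\ge\|g\|_*^2/(2L)$, which is (P1). For $\eta\le\theta\gamma$, strong convexity of $\psi$ gives
\[
\delta(\eta)\le\frac{\eta\|g\|_*^2}{2\mu_\psi}\le\frac{\theta h}{2c}\le\theta h.
\]

\emph{(d)} The test holds for every $\eta\le1/L$, so $\gamma\ge\min\{\bar\eta,1/(2L)\}$. With $u=x_\xi^+(\gamma)$,
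\[
\delta(\gamma)=\ip g{x-u}-\frac{B_\psi(u;x)}\gamma\le\ip g{x-u}-B_{f_\xi}(u;x)=f_\xi(x)-f_\xi(u)\le h.
\]
Monotonicity of $\delta$ gives (P2). \qed

\subsection{Proof of Lemma~\ref{lem-key}}

For $\theta\in(0,1]$ put $W_\theta=\ip g{x-x_*}-\varphi(\theta)h$, and let $\Delta=f(x)-f(x_*)\ge0$. We have $\E\ip g{x-x_*}=\Delta+B_f(x_*;x)$ and $\E h=\Delta+\sigma_\ell^2$. Since $\varphi\le1$,
\begin{equation}\label{meanW}
\E W_\theta\ge\mu V(x)-\varphi(\theta)\sigma_\ell^2.
\end{equation}
By Lemma~\ref{lem-md} and (P2),
\begin{equation}\label{stepW}
0\le V(x_\xi^+(\eta))\le V(x)-\eta W_\theta\qquad\text{whenever }\eta\le\theta\gamma.
\end{equation}
Dividing by $\eta$ and letting $\eta$ increase to $\theta\gamma$, which may be infinite, gives
\begin{equation}\label{maxW}
W_\theta\le\frac{V(x)}{\theta\gamma}.
\end{equation}

For (i), take $\theta=L\eta$. By (P1), inequality \eqref{stepW} applies to almost every sample. Take expectations and use \eqref{meanW}.

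For (ii), take $\theta=1$. Then $W_1\le LV(x)$ by \eqref{maxW} and (P1), so
\begin{align*}
\E\big[V(x_\xi^+(\eta))\one_{\{\eta\le\gamma\}}\big]
&\le V(x)-\eta\,\E W_1+\eta\,\E\big[W_1\one_{\{\gamma<\eta\}}\big]\\
&\le\big(1-\eta\mu+\eta L\pi(x,\eta)\big)V(x)+\eta\sigma_\ell^2.
\end{align*}
Now use $1+t\le e^t$.

For (iii), take expectations in \eqref{maxW} and compare with \eqref{meanW}. \qed

\section{Proofs for Section~\ref{sec-cap}}

\subsection{Proof of Theorem~\ref{thm-cap}}

It suffices to show that
\[
\E[V(x_{t+1})\mid x_t]\le(1-\mu\alpha_t)V(x_t)+b_t\varphi(Lb_t)\sigma_\ell^2.
\]
If $b_t\le1/L$, then $\eta_t=b_t$ and this is Lemma~\ref{lem-key}(i).

Otherwise $\varphi(Lb_t)=1$ and the losses are convex. At $x=x_t$ we have
\[
W_1=B_{f_{\xi_t}}(x_*;x_t)-\big(f_{\xi_t}(x_*)-\ell_{\xi_t}\big),
\]
which is a difference of two non-negative terms. Since $\alpha_t\le\eta_t\le b_t$ and $\eta_t\le\gamma$, inequality \eqref{stepW} gives
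\[
V(x_{t+1})\le V(x_t)-\alpha_tB_{f_{\xi_t}}(x_*;x_t)+b_t\big(f_{\xi_t}(x_*)-\ell_{\xi_t}\big).
\]
This splitting is the one used by \citet{loizou} and \citet{dorazio}. Take expectations and use $B_f(x_*;x_t)\ge\mu V(x_t)$. \qed

\subsection{A lemma on geometric schedules}

\begin{lemma}\label{lem-sched}
Let $N\ge1$ and $T\ge20$. Let $\eta_1\ge\dots\ge\eta_m>0$ satisfy $\eta_{i+1}\ge2^{-1/N}\eta_i$ and $\eta_m\le1/(LT)$. Put $S_i=\sum_{s=i}^m\eta_s$, and let $q<m$ be the number of indices with $\eta_i>1/L$. Then
\begin{enumerate}
\item[(a)] $S_i\ge N\eta_i$ whenever $\eta_i\ge1/(2L)$;
\item[(b)] $\displaystyle\sum_{i>q}\mu\eta_i\,\varphi(L\eta_i)\prod_{s>i}(1-\mu\eta_s)\le\varphi\Big(\frac\kappa N+\frac1T\Big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $1-2^{-1/N}\le0.7/N$, summing the differences $\eta_s-\eta_{s+1}$ gives
\begin{equation}\label{tele}
\eta_i\le\eta_m+0.7\,S_i/N.
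\end{equation}
If $\eta_i\ge1/(2L)$, then $\eta_m\le\eta_i/10$, and (a) follows.

For $i\ge q$ let $\Pi_i=\prod_{s>i}(1-\mu\eta_s)\in[0,1]$. For $i>q$ let $\omega_i=\mu\eta_i\Pi_i=\Pi_i-\Pi_{i-1}$. Then $\sum_{q<i\le s}\omega_i\le\Pi_s\le1$, and
\[
\sum_{i>q}\omega_iS_i=\sum_{s>q}\eta_s\sum_{q<i\le s}\omega_i\le\sum_{s>q}\eta_s\Pi_s=\frac1\mu\sum_{s>q}\omega_s\le\frac1\mu.
\]
By \eqref{tele}, $\sum_{i>q}\omega_iL\eta_i\le1/T+\kappa/N$. Now (b) follows from \eqref{jensen}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor-cap}}

Part (a) follows by summing a geometric series. In (b) and (c), the term containing $V(x_1)$ is bounded by keeping the first $T/2$ factors of the product. It remains to bound the sum in Theorem~\ref{thm-cap}.

\emph{(b)} Apply Lemma~\ref{lem-sched} to the caps, with $N=T/(4K)\ge1$. This is allowed because $b_T\le\eta_b/T^2\le1/(LT)$. The indices $t>q$ contribute at most $r\varphi(5\kappa K/T)$. If $q\ge1$, then $\alpha=1/L$ and $b_{q+1}\ge1/(2L)$, so $S_{q+1}\ge N/(2L)$. The indices $t\le q$ then contribute at most
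\[
\sigma_\ell^2\eta_b\,e^{-\mu S_{q+1}}\sum_{k\ge0}(1-\mu\alpha)^k\le e^{-T/(8\kappa K)}\frac{\eta_b\sigma_\ell^2}{\alpha\mu}.
\]

\emph{(c)} By \eqref{jensen}, the noise term is at most $r\varphi(Le_T)$, where $e_0=0$ and $e_t=(1-\mu b_t)e_{t-1}+\mu b_t^2$. We claim that $e_t\le2b_t$. This is clear for $t=1$. For $t>1$ we have $b_{t-1}\le b_t/(1-\mu b_t/2)$ and $1-\mu b_t\le(1-\mu b_t/2)^2$. By induction,
\[
e_t\le2b_t(1-\mu b_t/2)+\mu b_t^2=2b_t.
\]
Finally, $2Lb_T\le8\kappa/T$. \qed

\subsection{Proof of Proposition~\ref{prop-div}}

For $s>2$ put
\[
u(s)=1-\frac1{c(s+2)}\in\Big(\frac12,1\Big),\qquad v(s)=1+\frac1{c(s-2)}.
\]
As $s\downarrow2$ we have $u^2v\to\infty$. For large $s$ we have $u^2v=1-1/(cs)+O(s^{-2})<1$. So we can fix $s$ with $u^2v=1$. Write $u=e^{-\tau}$ and $v=e^{2\tau}$, where $\tau>0$. Choose an integer multiple $\omega$ of $2\pi/\tau$ with $\omega>s$, and choose $A\ge1/(c\eta_b(s-2)^2)$. Define
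\[
f_\pm(x)=Ax^2\Big(1\pm\frac s\omega\sin(\omega\ln|x|)\Big),\qquad f_\pm(0)=0.
\]
These functions are non-negative and continuously differentiable, and their mean is $Ax^2$. Their second derivatives are bounded on $\R\setminus\{0\}$, so their first derivatives are Lipschitz.

At $x=e^{j\tau}$ with $j\in\mathbb Z$, we have $f_\pm(x)=Ax^2$ and $f_\pm'(x)=Ax(2\pm s)$. The stepsize is therefore $1/(cA(2\pm s)^2)\le\eta_b$. The step multiplies $x$ by $u$ under $f_+$ and by $v$ under $f_-$. Hence $\ln x_t$ is a random walk on $\tau\mathbb Z$ with equally likely increments $-\tau$ and $2\tau$. By the law of large numbers, $t^{-1}\ln x_t\to\tau/2$ almost surely. \qed

\section{Proofs for Section~\ref{sec-main}}

The condition $T\ge1200\kappa K^3$ gives $K\ge11$ and $n\ge12.5\kappa K-1\ge12\kappa K\ge132$. Consequently
\begin{equation}\label{consts}
n\ge\frac T{100K^2},\qquad0.24\,T\le M\le\frac T4,\qquad\varepsilon:=e^{-n/(4\kappa)}\le e^{-T/(400\kappa K^2)}\le e^{-3K}\le T^{-4}.
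\end{equation}
Put $\Lambda=n/(2\kappa)$, so that $e^{-\Lambda}=\varepsilon^2$.

We analyze each sweep and each probe conditionally on everything before it, so its inputs are fixed. Within a sweep, $\mathcal F_i$ is generated by its first $i$ samples. The conditional probability of a reset at step $i$ is $\pi_i=\pi(z_i,\eta_i)$. Both $z_i$ and $\pi_i$ are $\mathcal F_{i-1}$-measurable.

\subsection{The event $\G$}

A sweep is \emph{regular} if $\sum_{s=i}^k\pi_s\le\Lambda$ for every interval of steps $i,\dots,k$ that contains no reset. A probe at $x$ is \emph{large} if it returns at least $T/L$. It is \emph{regular} unless it is large and $\pi(x,T/L)>\Lambda/M$. Let $\G$ be the event that every sweep and probe that is run is regular.

\begin{lemma}\label{lem-good}
$\Pp(\G^c)\le\varepsilon$.
\end{lemma}

\begin{proof}
Fix a step $i$ of a sweep. Since $(1-\pi)e^\pi\le1$, the process
\[
\one_{\{\text{no reset among steps }i,\dots,k\}}\exp\Big(\sum_{s=i}^k\pi_s\Big),\qquad k\ge i-1,
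\]
is a non-negative supermartingale that starts at $1$. By the maximal inequality, it exceeds $e^\Lambda$ with probability at most $\varepsilon^2$. The sweeps have at most $T/2$ steps in total. A probe is irregular with probability at most $(1-\Lambda/M)^M\le\varepsilon^2$. A union bound gives $\Pp(\G^c)\le(T/2+2)\varepsilon^2\le\varepsilon$.
\end{proof}

\subsection{Analysis of a sweep}

\begin{lemma}\label{lem-sweep}
Let $y'=\mathrm{Sweep}(y,\eta,N)$, with $N\in\{n,4Kn\}$ and $1/(2L)\le\eta\le T^2/L$. Let $R$ be the event that the sweep is regular. Then
\begin{align}
\E[V(y')\one_R]&\le T^{-3}V(y)+\Big(\varphi\Big(\frac\kappa N+\frac1T\Big)+\frac1{2T^2}\Big)r,\label{sweep-any}\\
\E[V(y')\one_{R\cap\{\text{clean}\}}]&\le\varepsilon^{3K}V(y)+2r.\label{sweep-clean}
\end{align}
\end{lemma}

\begin{proof}
We have $m\le T/4$ and $\eta_m=2^{-3K}\eta\le1/(LT)$. So Lemma~\ref{lem-sched} applies, and we use its notation $S_i$ and $q$. Every $i\le q+1$ has $\eta_i\ge1/(2L)$: for $q=0$ this is assumed, and otherwise $\eta_{q+1}\ge\eta_q/2$. Therefore
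\begin{equation}\label{tail}
S_i\ge n\eta_i\ge\frac n{2L}\qquad(i\le q+1).
\end{equation}

\emph{Step 1: the small stepsizes.} For $i>q$ there is no reset and $\pi_i=0$. Hence both $R$ and the event that the sweep is clean belong to $\mathcal F_q$. By Lemmas~\ref{lem-key}(i) and~\ref{lem-sched}(b),
\begin{equation}\label{safe}
\E[V(y')\mid\mathcal F_q]\le U+\varphi\Big(\frac\kappa N+\frac1T\Big)r,\qquad U:=e^{-\mu S_{q+1}}V(z_{q+1}).
\end{equation}

\emph{Step 2: the last reset.} For $1\le j\le i\le q+1$, let $A_{j,i}\in\mathcal F_{i-1}$ be the event that both of the following hold:
\begin{itemize}
\item $j=1$, or step $j-1$ is a reset;
\item none of the steps $j,\dots,i-1$ is a reset.
\end{itemize}
On $A_{j,j}$ we have $z_j=y$. The events $A_{j,q+1}$, $j=1,\dots,q+1$, partition the sample space, and $A_{1,q+1}$ is the event that the sweep is clean. We will show that
\begin{equation}\label{claim}
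\E[U\one_{R\cap A_{j,q+1}}]\le e^{-\mu S_j/2}V(y)+m\varepsilon r.
\end{equation}

\emph{Step 3: predictable weights.} Conditioning on $R$ would bias the samples, so we account for it through weights. Fix $j$ and define
\[
w_j=e^{-\mu S_j/2},\qquad w_{i+1}=\min\big\{e^{-\mu S_{i+1}/2},\ w_i\,e^{\eta_i(\mu-L\pi_i)}\big\}\quad(j\le i\le q).
\]
The weight $w_{i+1}$ is $\mathcal F_{i-1}$-measurable. So Lemma~\ref{lem-key}(ii) gives
\[
\E\big[w_{i+1}V(z_{i+1})\one_{A_{j,i+1}}\mid\mathcal F_{i-1}\big]\le w_iV(z_i)\one_{A_{j,i}}+\eta_ie^{-\mu S_{i+1}/2}\sigma_\ell^2.
\]
Put $t=L\eta_i>1$. By \eqref{tail}, $S_{i+1}\ge n\eta_{i+1}\ge nt/(2L)$. Since $\varepsilon\le1/e$, we have $t\varepsilon^t\le\varepsilon$. The last term is therefore at most $t\varepsilon^t\sigma_\ell^2/L\le\varepsilon r$. Taking expectations and summing over $i$ gives
\begin{equation}\label{weighted}
\E\big[w_{q+1}V(z_{q+1})\one_{A_{j,q+1}}\big]\le e^{-\mu S_j/2}V(y)+m\varepsilon r.
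\end{equation}

\emph{Step 4: the last weight is large on $R$.} Unrolling the recursion gives
\[
w_{q+1}=\min_{j\le k\le q+1}\exp\Big(-\frac{\mu S_k}2+\mu(S_k-S_{q+1})-L\sum_{s=k}^q\eta_s\pi_s\Big).
\]
On $R\cap A_{j,q+1}$ the steps $k,\dots,q$ contain no reset. Regularity and \eqref{tail} give
\[
L\sum_{s=k}^q\eta_s\pi_s\le L\eta_k\Lambda=\frac{\mu n\eta_k}2\le\frac{\mu S_k}2.
\]
Thus $w_{q+1}\ge e^{-\mu S_{q+1}}$ on this event, and \eqref{weighted} implies \eqref{claim}.

\emph{Step 5: conclusion.} By \eqref{tail}, $e^{-\mu S_j/2}\le\varepsilon$ for all $j\le q+1$. Summing \eqref{claim} over these at most $m$ indices gives
\[
\E[U\one_R]\le m\varepsilon V(y)+m^2\varepsilon r\le T^{-3}V(y)+\frac r{2T^2}.
\]
With \eqref{safe}, this proves \eqref{sweep-any}. The first $3KN$ stepsizes equal $\eta$, so $S_1\ge3Kn/(2L)$ and $e^{-\mu S_1/2}\le\varepsilon^{3K}$. The case $j=1$ of \eqref{claim}, together with \eqref{safe}, proves \eqref{sweep-clean}.
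\end{proof}

\subsection{Analysis of a probe}

\begin{lemma}\label{lem-probe}
Let $E$ be the event that a probe at $x$ is large and regular. Then
\[
V(x)\,\Pp(E)\le2r\,\varphi(6\kappa/T).
\]
Moreover, $\Pp(E)=0$ if $V(x)>2r$.
\end{lemma}

\begin{proof}
Assume $\Pp(E)>0$ and put $\pi=\pi(x,T/L)$. Then $\pi\le\Lambda/M=1/(48\kappa K^2)$, so
\[
\theta:=2\kappa(\pi+1/T)\in(0,1].
\]
By (P1), $\lambda(x)\le L\pi+L/T=\mu\theta/2$. Lemma~\ref{lem-key}(iii) now gives $V(x)\le2r\varphi(\theta)\le2r$. This proves the second claim.

Next, $\Pp(E)\le(1-\pi)^M$, and $\pi(1-\pi)^M\le1/(eM)\le2/T$ by \eqref{consts}. Using \eqref{jensen},
\[
V(x)\,\Pp(E)\le2r\,\varphi\big(\theta(1-\pi)^M\big)\le2r\,\varphi(6\kappa/T).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm-main}}

The bound on $\Pp(\G^c)$ follows from Lemma~\ref{lem-good} and \eqref{consts}. Put $\phi=\varphi(26\kappa K/T)$, and note that $\phi\ge1/T$.

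\paragraph{The short sweeps.}
Condition on the first probe and suppose that $\Gamma\le T^2/L$. By (P1), $\Gamma\ge1/L$, and $\eta$ is halved only when $\eta>1/L$. So every sweep satisfies the hypothesis of Lemma~\ref{lem-sweep}. After $2K$ halvings we would have $\eta\le1/L$, and no further reset could occur. Hence at least $2K$ of the $4K$ short sweeps are clean.

Let $c_j$ be the number of clean sweeps among the first $j$, and let $R_j$ be the event that these $j$ sweeps are all regular. Put $\rho=2\varepsilon^{3K}<1$ and
\[
\Phi_j=\rho^{(2K-c_j)_+}\,V(y_j)\,\one_{R_j}.
\]
The factor $\rho^{(2K-c_j)_+}$ never exceeds $1$. A clean sweep multiplies it by at most $1/\rho$, and any other sweep leaves it unchanged. Condition on everything before sweep $j$. Apply \eqref{sweep-clean} on the event that this sweep is clean, and \eqref{sweep-any} on its complement. Taking expectations gives
\[
\E\Phi_j\le\big(\tfrac12\E\Phi_{j-1}+2r\big)+\big(T^{-3}\E\Phi_{j-1}+2r\big)\le\E\Phi_{j-1}+4r.
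\]
Since $c_0=0$ and $c_{4K}\ge2K$,
\[
\E[V(y_{4K})\one_{R_{4K}}]\le\rho^{2K}V(x_1)+16Kr.
\]

\paragraph{The long sweep.}
By \eqref{consts}, $\kappa/(4Kn)+1/T\le26\kappa K/T$. So \eqref{sweep-any} gives
\[
\E[V(\bar y)\one_\G]\le T^{-3}\rho^{2K}V(x_1)+\Big(\frac{16K}{T^3}+\phi+\frac1{2T^2}\Big)r.
\]
The bracket is at most $\phi+T^{-2}\le(1+1/T)\phi$. Also $2^{2K}\le4T^2\le T^3$, so
\[
T^{-3}\rho^{2K}\le\varepsilon^{6K^2}=e^{-3K^2n/(2\kappa)}\le e^{-T/(70\kappa)}.
\]
Averaging over the first probe, we obtain
\begin{equation}\label{inrange}
\E\big[V(\bar y)\one_{\G\cap\{\Gamma\le T^2/L\}}\big]\le e^{-T/(70\kappa)}V(x_1)+(1+1/T)\,\phi\,r.
\end{equation}

\paragraph{The output.}
Let $E$ and $E'$ be the events that the first and the second probe, respectively, are run and are large and regular. If the method falls back to $x_1$, then $\Gamma=\infty$ or $\Gamma>T\Gamma'\ge T/L$, so the first probe is large. If it returns $\bar y$ and $\Gamma>T^2/L$, then $\Gamma'\ge\Gamma/T>T/L$, so the second probe is large. Therefore
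\[
V(\hat x)\one_\G\le V(\bar y)\one_{\G\cap\{\Gamma\le T^2/L\}}+V(x_1)\one_E+V(\bar y)\one_{E'}.
\]
By Lemma~\ref{lem-probe}, each of the last two terms has expectation at most $2\phi r$. With \eqref{inrange}, this proves \eqref{main} with $C=6$.

Finally, suppose that $V(x_1)>2r$. Then $\Pp(E)=0$, so $\Gamma<T/L$ on $\G$. On that event $\Gamma'\ge1/L>\Gamma/T$, and hence $\hat x=\bar y$. Inequality \eqref{inrange} is then \eqref{main} with $C=1+1/T$. \qed

\section{Proofs for Section~\ref{sec-lower}}\label{app-lower}

\subsection{Proof of Theorem~\ref{thm-lower}}

\emph{(a)} Put $\nu=1/(2T)$ and $w=(\kappa\nu)^{1/(p-1)}$. For $s\in\{-1,1\}$ consider the instance
\[
f_\xi(x)=\begin{cases}
0&\text{with probability }1-1/\kappa,\\
\psi(x)&\text{with probability }1/\kappa-\nu,\\
B_\psi(x;s)=\psi(x)-sx+1-1/p&\text{with probability }\nu.
\end{cases}
\]
Each loss is $1$-smooth relative to $\psi$ and has infimum $0$. The mean is $f(x)=\psi(x)/\kappa-\nu sx+\nu(1-1/p)$, so $\mu=1/\kappa$ and $x_*=sw$. The last two losses have different minimizers, and so $0<\sigma^2=f(x_*)\le f(0)\le\nu$. Hence
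\[
V(x_1)=\frac{w^p}p=\frac wp\,\kappa\nu\ge\frac wp\cdot\frac{\sigma^2}\mu.
\]

With probability at least $1/2$, the third loss is never drawn. Conditionally on this event, the law of $\hat x$ does not depend on $s$. Choose $s$ so that $s\hat x\le0$ has conditional probability at least $1/2$. Since $p$ is even, $s\hat x\le0$ implies
\[
V(\hat x)=\frac{w^p}p+\Big(1-\frac1p\Big)\hat x^p-sw\hat x^{p-1}\ge V(x_1).
\]

\emph{(b)} Put $F(x)=\frac12(x-1)^2$ and $\nu=\beta/T$. Let $f_\xi=F$ with probability $1-\nu$, and let $f_\xi(x)=F(x)+x/\nu-\frac12$ otherwise. The second loss is increasing on $[0,1]$ and vanishes at $0$. The mean is $f(x)=\frac12x^2+\frac12(1-\nu)$. Thus $L=\mu=1$, $x_*=x_1=0$ and $\sigma_\X^2=\frac12(1-\nu)$.

All samples equal $F$ with probability at least $1-\beta$. So with probability at least $(1-\beta)^2$ we have $\hat x\ge1-\beta$, and then
\[
V(\hat x)\ge\tfrac12(1-\beta)^2\ge(1-\beta)^2\sigma_\X^2/\mu.
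\]

\emph{(c)} For $L\ge1$, let $f_\xi=F$ with probability $1-1/k$, and let $f_\xi(x)=Lx^2/2$ otherwise. Then $\mu=1-1/k+L/k$, so $\kappa\le k$. Also $x_*=(1-1/k)/\mu$ and $\sigma_\X^2\le f(0)\le1/2$. As $L\to\infty$, both $x_*$ and $V(x_1)+\sigma_\X^2/\mu$ tend to $0$. Choose $L$ so large that
\[
x_*\le\frac14\qquad\text{and}\qquad H\Big(V(x_1)+\frac{\sigma_\X^2}\mu\Big)<\frac1{32}.
\]
With probability at least $\frac12(1-1/k)^T$, all samples equal $F$ and $\hat x\ge1/2$. On this event $V(\hat x)\ge1/32$. \qed

\end{document}
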